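# Sharp Hidden-State Privacy for Zeroth-Order Optimization without Isotropic Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private (DP) zeroth-order methods add noise only along the few random directions in which they query the loss. Chien, Chen and Li showed that the privacy loss of the last iterate stays bounded as training continues, provided that isotropic noise is added as well. Their closed-form bound also needs strong convexity and logarithmically many directions per step, and it grows with the dimension $d$. We prove a convergent bound that needs no isotropic noise and holds for any number of directions, including one. It has a closed form for strongly convex, convex and non-convex smooth losses. Up to an additive logarithmic term, the convex and strongly convex bounds equal those known for full-gradient noisy descent. The leading term of the squared privacy parameter improves by a factor of order at least $\sqrt d$, and lower bounds show that both leading constants are optimal. The proof steers an auxiliary process inside the sampled subspaces and uses the secrecy of the final directions to close the remaining gap.

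## 1 Introduction

Per-sample gradients make private training of large models expensive in memory. Zeroth-order methods avoid them. Each step draws $K$ random directions, estimates the derivatives along them from loss values, and adds Gaussian noise to these $K$ numbers (Zhang et al., 2024; Tang et al., 2024). The usual privacy analysis charges for every step, although only the final model is released.

For first-order methods, privacy amplification by iteration (PABI) removes this excess. On a bounded domain, the privacy loss of the last iterate converges (Feldman et al., 2018; Altschuler & Talwar, 2022; Bok et al., 2024). Chien et al. (2026) obtained the first such result for a zeroth-order method, and theirs is the strongest we know of. Consider $n$ records, noise level $\sigma$, and $M$-smooth, $\Delta$-Lipschitz, strongly convex losses on a ball of radius $R$. They prove $(\varepsilon,\delta)$-DP with $\varepsilon=O(\mu^2+\mu\sqrt{\log(1/\delta)})$, where

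$$\mu^2=\frac{\Delta^2}{n^2\sigma^2}\min\Big(T,\ \frac{MRn\sqrt d}{K\Delta}\Big)$$

and $T$ is the number of steps. This requires $K\gtrsim\log(1/\delta)$ and a hybrid mechanism in which part of the noise is isotropic.

Two obstacles explain these requirements. First, the gap between two runs is an arbitrary vector of $\mathbb R^d$, and noise in a $K$-dimensional subspace cannot mask it. Second, a zeroth-order step can enlarge the gap even when the loss is convex. If the enlargement is bounded separately at each step, strong convexity and a large $K$ are needed to compensate.

We remove both obstacles. At each step we shrink only the component of the gap that lies in the current subspace. The subspaces are random, so the whole gap becomes very small, although it need not vanish. The last step deals with the remainder: when its directions are secret, its increment has a density on $\mathbb R^d$, and nearby starting points give nearly the same law. To control enlargements, we add the weighted squared gap to the privacy cost already paid, and show that a power of order $d$ of the resulting potential is a supermartingale. No union bound over steps is needed.

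| Losses | Chien et al. (2026), Theorem 3.2, is at least | This paper, directional noise only |
|---|---|---|
| $m$-strongly convex | $\min\big(\sqrt d\,\frac Db,\ \frac{d}{2\gamma m}\big)$ | $\min\big(\frac{4D}b,\ \frac2{\gamma m}\big)+\Lambda$ |
| convex | $2\sqrt d\,\frac Db+\frac2{\sqrt K}\frac{D^2}{b^2}$ | $\frac{4D}b+\Lambda$ |
| smooth, $c=1+\gamma M$ | $2\sqrt d\,\frac Db+\big(c^2-1+\frac2{\sqrt K}\big)\frac{D^2}{b^2}$ | $\frac{4cD}b+(c^2-1)\frac{D^2}{b^2}+\Lambda$ |

**Table 1.** The value of $\mu^2$ for large $T$, in units of $4\Delta^2/(n^2\sigma^2K)$. Here $D=2R$, the step size per direction is $\gamma\le1/M$, $b=2\gamma\Delta/n$, and $\Lambda$ is logarithmic in the parameters. The middle column holds for every tuning of the earlier theorem (Appendix I). The right column omits the finite-difference error and a factor $1+o(1)$ for $d\gg\log(1/\delta)$. Corollary 3.3 gives both explicitly.

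**Our contributions.**

- *PABI with directional noise only.* We prove a bound uniform in $T$ for every $K\ge1$ (Theorem 3.2). It covers the projected scalar-noise update of Zhang et al. (2024), for which the earlier theorem gives no convergent bound. It also covers the hybrid mechanism.
- *First-order rates.* The leading terms of our bounds do not depend on $d$ (Corollary 3.3). For convex losses we obtain $\mu^2=O(1/n)$, whereas the earlier long-run bound does not tend to zero with $n$.
- *Lower bounds.* The leading constants $2$ and $4$ in the first two rows of Table 1 cannot be lowered. The convex lower bound holds for every mixture of directional and isotropic noise (Theorem 3.4).

The main theorem is proved in Section 3. The appendices contain the remaining proofs and the limitations.

## 2 Preliminaries and Problem Formulation

Datasets $\mathcal D,\mathcal D'\in\mathcal X^n$ are adjacent if they differ in one record. A prime marks a quantity computed from $\mathcal D'$. We write $\mathcal B_R$ for the centered Euclidean ball of radius $R$, $\mathrm{TV}$ for total variation distance, and $z_+=\max(z,0)$. Throughout, $d\ge2$ and $1\le K\le d$.

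### 2.1 Differential Privacy

**Definition 2.1** (Dwork et al., 2006). An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(\mathcal D)\in S)\le e^\varepsilon\,\mathbb P(\mathcal A(\mathcal D')\in S)+\delta$ for all adjacent $\mathcal D,\mathcal D'$ and all measurable $S$.

For the pair $\mathcal N(0,1),\mathcal N(\mu,1)$, the smallest admissible $\delta$ is

$$\delta_\mu(\varepsilon)=\mathbb E\big(1-e^{\varepsilon-\mu g-\mu^2/2}\big)_+,\qquad g\sim\mathcal N(0,1),$$

which increases with $\mu$. We use Gaussian DP (Dong et al., 2022) with an additive error.

**Definition 2.2.** An algorithm is $(\mu,\delta_f)$-GDP if it is $(\varepsilon,\delta_\mu(\varepsilon)+\delta_f)$-DP for every $\varepsilon\ge0$.

Since $\delta_\mu(\varepsilon)\le\mathbb P(\mu g+\mu^2/2>\varepsilon)$, such an algorithm is

$$\Big(\tfrac12\mu^2+\mu\sqrt{2\log(1/\delta_p)},\ \delta_p+\delta_f\Big)\text{-DP for every }\delta_p\in(0,1).\tag{1}$$

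The next lemma is a form of fully adaptive Gaussian composition (Smith & Thakurta, 2022; Koskela et al., 2022). Appendix B contains a proof.

**Lemma 2.3** (Adaptive Gaussian shifts). *Let $G=(G_0,\dots,G_{T-1})$ consist of independent $\mathcal N(0,I_K)$ vectors, and let $\Omega$ be a random element independent of $G$. Let $h=(h_t)_{t<T}$, where $h_t\in\mathbb R^K$ is a function of $(\Omega,G_0,\dots,G_{t-1})$. For all $\mu>0$, $\varepsilon\ge0$ and measurable $S$,*

$$\mathbb P\big((\Omega,G+h)\in S\big)\le e^\varepsilon\,\mathbb P\big((\Omega,G)\in S\big)+\delta_\mu(\varepsilon)+\mathbb P\Big(\sum_t\|h_t\|^2>\mu^2\Big).$$

### 2.2 Zeroth-Order Optimization

We minimize $L(w)=\frac1n\sum_{i=1}^n\ell(w;x_i)$ over a nonempty closed convex set $\mathcal K\subset\mathbb R^d$ of diameter at most $D$. Fix a perturbation scale $\xi\ge0$.

**Assumption 2.4.** There are $M>0$, $m\in[-M,M]$ and $0<\Delta_0\le\Delta$ such that, for all records $x,x'$:

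1. On an open convex set containing $\mathcal K+\mathcal B_\xi$, the gradient of $\ell(\cdot;x)$ is $M$-Lipschitz and $\ell(\cdot;x)-\frac m2\|\cdot\|^2$ is convex.
2. On $\mathcal K+\mathcal B_\xi$, we have $\|\nabla\ell(\cdot;x)\|\le\Delta$ and $\|\nabla\ell(\cdot;x)-\nabla\ell(\cdot;x')\|\le2\Delta_0$.

Every $M$-smooth, $\Delta$-Lipschitz loss satisfies this with $m=-M$ and $\Delta_0=\Delta$. Convexity corresponds to $m=0$, and strong convexity to $m>0$. Taking $\Delta_0<\Delta$ is useful when all records share a regularizer.

Let $U\in\mathbb R^{d\times K}$ have orthonormal columns $u_1,\dots,u_K$. The two-point estimate $\hat g(w,U)\in\mathbb R^K$ has coordinates

$$\hat g(w,U)_k=\frac1n\sum_{i=1}^n\mathsf{clip}\Big(\frac{\ell(w+\xi u_k;x_i)-\ell(w-\xi u_k;x_i)}{2\xi};\Delta\Big).$$

Here $\mathsf{clip}$ truncates to $[-\Delta,\Delta]$, and for $\xi=0$ the quotient means the directional derivative. Under Assumption 2.4 the clipping is inactive, so $\hat g(w,U)_k$ is the average of $\langle\nabla L(w+zu_k),u_k\rangle$ over $z\in[-\xi,\xi]$. Hence

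$$\hat g(w,U)=U^\top\nabla L(w)+\zeta(w,U),\qquad\|\zeta(w,U)\|\le\tfrac12\sqrt K\,M\xi.\tag{2}$$

Also, for $w,\tilde w\in\mathcal K$ there is a symmetric matrix $\mathbf H$ with

$$\nabla L(w)-\nabla L(\tilde w)=\mathbf H(w-\tilde w),\qquad mI\preceq\mathbf H\preceq MI.\tag{3}$$

For $L\in C^2$, take the average Hessian on the segment. In general, mollify $L$ and pass to a convergent subsequence of these matrices.

## 3 Hidden-State DP Analysis with Directional Noise

We first recall the mechanism and record what composition gives. We then state the convergent bound, its closed forms and the lower bounds, and prove the main theorem.

### 3.1 The Noisy-ZOGD Mechanism

Fix a step size $\eta>0$, a noise level $\sigma>0$ and a mixing weight $\beta\in[0,1]$. Put

$$\gamma=\frac\eta K,\qquad p=\frac Kd,\qquad c=1-\gamma m,\qquad b=\frac{2\gamma\Delta_0}n,\qquad s=\gamma\sigma\sqrt{\beta K}.$$

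Noisy zeroth-order gradient descent (Noisy-ZOGD), as defined by Chien et al. (2026), is the iteration

$$w_{t+1}=\Pi_{\mathcal K}\big[w_t+U_t\big(-\gamma\,\hat g(w_t,U_t)+sG_t\big)+Z_t\big].\tag{4}$$

The map $\Pi_{\mathcal K}$ is Euclidean projection, $U_t$ is a uniformly random orthonormal $K$-frame, $G_t\sim\mathcal N(0,I_K)$, and $Z_t\sim\mathcal N\big(0,(1-\beta)\eta^2\sigma^2I_d/d\big)$. These variables and $w_0\in\mathcal K$ are independent, and the law of $w_0$ does not depend on the data. Only $w_T$ is released. We write $P_t=U_tU_t^\top$, so that $\mathbb EP_t=pI$.

Our main interest is $\beta=1$, where $Z_t=0$. The earlier theorem treats $\mathcal K=\mathcal B_R$, and its cost for closing a gap is proportional to $1/(1-\beta)$.

**Theorem 3.1** (Public-state baseline). *Let Assumption 2.4 hold, and let $\beta>0$ and $\delta\in(0,1)$. The whole trajectory of (4) is $(\mu,\delta)$-GDP with*

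$$\mu=\frac{2\Delta_0}{n\sigma\sqrt{\beta d}}\Big(\sqrt T+\sqrt{\frac{2\log(1/\delta)}K}\Big)+\frac{M\xi\sqrt T}{n\sigma\sqrt\beta}.$$

The factor $d^{-1/2}$ reflects the fact that a random direction sees little of a fixed vector. This effect is known (Rakotomamonjy & Ralaivola, 2021; Zhang et al., 2024), and we include the theorem only for comparison. Our task is to keep this gain in a bound that does not grow with $T$.

### 3.2 Hidden-State Privacy Analysis

The following constant will enter our closed forms only through its logarithm:

$$\Gamma=3d\Big(1+\gamma M+\frac{\Delta}{\sigma\sqrt\beta}\Big).$$

**Theorem 3.2** (Hidden-state bound). *Let Assumption 2.4 hold, with any $\eta>0$ and $\beta\in(0,1]$. Choose $\vartheta\in(0,1)$ with $2(1-\vartheta)K\le d$, and for $A>0$ put*

$$\kappa(A)=\max\Big\{\frac c{\sqrt{1+A}},\ \ \vartheta+\frac{(\gamma M-1)_+}{\sqrt{1+A}}\Big\}.$$

*Choose $\delta_0\in(0,1)$ and $0<a<\bar a$ with $\kappa(a)<1$, and define*

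$$\mathcal E=1+\frac{aD^2}{b^2}+\int_a^{2\bar a}\frac{\mathrm dA}{(1+A)(1-\kappa(A))^2},\qquad N=1+\frac dK\int_a^{2\bar a}\frac{\mathrm dA}{A\,(1-\kappa(A))}.$$

*Then, for every $T\ge1$, the last iterate of (4) is $(\mu,\delta_f)$-GDP with*

$$\mu=\delta_0^{-8/(\vartheta d)}\,\frac bs\sqrt{\mathcal E}+\frac{M\xi\sqrt N}{\sigma\sqrt\beta},\qquad\delta_f=\delta_0+2\Big(\frac{\Gamma^2b^2\mathcal E}{s^2\bar a}\Big)^{1/4}.$$

None of these quantities depends on $T$. Both integrals grow logarithmically in $\bar a$, so $\delta_f$ can be made arbitrarily small. The parameters $\vartheta,\delta_0,a,\bar a$ belong to the analysis and do not affect the algorithm. For $\eta\le K/M$, one explicit choice gives the following.

**Corollary 3.3** (Closed forms). *Let Assumption 2.4 hold, with $\eta\le K/M$, $\beta\in(0,1]$ and $\delta\in(0,1)$. Enlarge $D$ if necessary so that $D\ge b$. Put*

$$(H,\chi)=\begin{cases}\Big(\dfrac2{\gamma m},\ \ 1+2\log\dfrac Db\Big),&m>0,\\[3mm]\Big(\dfrac{4cD}b+(c^2-1)\dfrac{D^2}{b^2},\ \ 1\Big),&m\le0,\end{cases}$$

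*and $\Lambda=28\log\big(4\Gamma(1+b/s)(H+2)/\delta\big)$. For every $1\le K\le d$ and every $T\ge1$, the last iterate of (4) is $(\mu,\delta)$-GDP with*

$$\mu=\Big(\frac2\delta\Big)^{16/d}\ \frac{2\Delta_0/n+M\xi\sqrt{\chi d}}{\sigma\sqrt{\beta K}}\ \sqrt{H+\Lambda}.\tag{5}$$

A strongly convex loss may also use the bound for $m=0$. To compare with the earlier closed form, take $\mathcal K=\mathcal B_R$, $\eta=K/M$, $\beta=1$ and $\Delta_0=\Delta$. Suppose $\xi\le\Delta/(nM\sqrt{\chi d})$ and $d\ge\log(2/\delta)$. The last condition also follows from the hypotheses of the earlier closed form. Then

$$\mu^2=O\Big(\frac{\Delta^2}{n^2\sigma^2K}\Big[\min\Big(\frac Mm,\ \frac{MRn}\Delta\Big)+\Lambda\Big]\Big),$$

with $M/m=\infty$ for losses that are only convex. The bracket replaces $MRn\sqrt d/\Delta$.

The constants can also be read off. Suppose that $\beta=1$, $d\gg\log(1/\delta)$, $H\gg\Lambda$ and $M\xi\sqrt{\chi d}\ll\Delta_0/n$. Then (5) becomes

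$$\mu^2=(1+o(1))\frac{8\Delta_0^2}{n^2\eta m\sigma^2}\quad(m>0),\qquad\mu^2=(1+o(1))\frac{8\Delta_0D}{n\eta\sigma^2}\quad(m=0).\tag{6}$$

**Theorem 3.4** (Lower bounds). *Let $n\ge2$.*

*(a) Let $\beta=1$, $0<\gamma m\le1$ and $\delta_0\in(0,1)$. Put $v=s^2/(1-c^2)$ and $\mu_*=\frac bs\sqrt{2/(\gamma m)-1}$. Suppose that $\mathcal K=\mathcal B_R$ and*

$$T\ge\frac{2\log(\mu_*/\delta_0)}{p(1-c^2)},\qquad R\ge\sqrt v\Big(2\mu_*+\sqrt d+\sqrt{2\log\frac{2(T+1)}{\delta_0}}\Big).$$

*There are an initial law and a quadratic loss, satisfying Assumption 2.4 with $\Delta=\Delta_0+m(R+\xi)$, for which $(\varepsilon,\delta)$-DP of $w_T$ forces*

$$\delta\ge\delta_{\mu_*}(\varepsilon)-(1+e^\varepsilon)\delta_0.$$

*(b) Let $\beta\in[0,1]$ be arbitrary, let $\mathcal K$ be a segment of length $D$, and put*

$$\rho=\frac{4\Delta D}{n\eta\,\big(\sigma^2+8\Delta^2/(n^2Kd)\big)}.$$

*There are a starting point and a linear $\Delta$-Lipschitz loss such that, for all large $T$, $(\varepsilon,\delta)$-DP of $w_T$ with $\delta\le1/4$ forces $\varepsilon\ge\rho-2\sqrt\rho$.*

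Part (a) matches the first formula in (6), since $\mu_*^2=(b/s)^2(H-1)$. For part (b), suppose that $\Delta_0=\Delta$, $\sigma^2\gg\Delta^2/(n^2Kd)$ and $\rho\gg\log(1/\delta)$. Then (1) and (6) give $\varepsilon\le(1+o(1))\rho$ at $\beta=1$, while every $\beta$ has $\varepsilon\ge(1-o(1))\rho$. In this regime, isotropic noise does not improve the worst-case guarantee to leading order.

The proof of Theorem 3.2 uses three lemmas. The first is a contraction inequality with an extra term on its left side. The second shows that this term pays for the fluctuations of a random projection. In both, $\vartheta\in(0,1)$ and $\omega=\vartheta/(2-\vartheta)$.

**Lemma 3.5** (Contraction with slack). *Let $\vartheta\le\kappa<1$, and let $\mathbf S$ be symmetric with spectrum in $[\vartheta-\kappa,\kappa]$. If $r=\mathbf Sy+u$, then*

$$\|r\|^2+\omega\|r-y\|^2\le\kappa\|y\|^2+\frac{\|u\|^2}{1-\kappa}.$$

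**Lemma 3.6** (Random projections). *Let $P$ be the orthogonal projection onto a uniformly random $K$-dimensional subspace of $\mathbb R^d$.*

*(i) If $\mathbf B$ is symmetric with all eigenvalues less than $d/2$, then $\mathbb Ee^{\operatorname{tr}(P\mathbf B)}\le\det(I-2\mathbf B/d)^{-K/2}$.*

*(ii) For $r,y\in\mathbb R^d$, let*

$$\Xi=\|Pr\|^2-\|Py\|^2-p\big(\|r\|^2-\|y\|^2+\omega\|r-y\|^2\big).$$

*Then $\mathbb E\Xi\le0$. Moreover, $\mathbb Ee^{\nu\Xi}\le1$ whenever $\nu\ge0$ and $\nu\max(\|r\|^2,\|y\|^2)\le\vartheta d/8$.*

The third lemma takes over the role of the isotropic noise.

**Lemma 3.7** (One-step overlap). *Let Assumption 2.4 hold and let $\beta>0$. Let $Q(w,\cdot)$ be the law of one step of (4) from $w$ on a fixed dataset. For all $w,\tilde w\in\mathcal K$,*

$$\mathrm{TV}\big(Q(w,\cdot),Q(\tilde w,\cdot)\big)\le2\sqrt{\Gamma\|w-\tilde w\|/s}.$$

**Proof of Theorem 3.2.** Fix adjacent datasets. Let $W_t$ and $W_t'$ be the runs of (4) on $\mathcal D$ and $\mathcal D'$, driven by the same randomness. Let $\mathcal F_t$ be generated by $w_0$ and $(U_j,G_j,Z_j)_{j<t}$.

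*Step 1: a schedule of weights.* The function $\kappa$ is continuous and nonincreasing, and $\vartheta\le\kappa(A)\le\kappa(a)<1$ for $A\ge a$. In particular, $0<p(1-\kappa(A))\le1/2$ there. Starting from $\alpha_0=a$, the intermediate value theorem gives $\alpha_{j+1}\in(\alpha_j,2\alpha_j]$ with

$$\alpha_{j+1}\big(1-p(1-\kappa(\alpha_{j+1}))\big)=\alpha_j.$$

This sequence grows at least geometrically. Let $J$ be the first index with $\alpha_J\ge\bar a$, so that $\alpha_J<2\bar a$. Both integrands in the theorem are nonincreasing, so their right-endpoint sums are at most their integrals. Thus

$$J=\sum_{j<J}\frac{\alpha_{j+1}-\alpha_j}{p\,\alpha_{j+1}(1-\kappa(\alpha_{j+1}))}\le N-1.\tag{7}$$

Put $\tau=(T-1-J)_+$ and $A_t=\alpha_{J-(T-1-t)}$ for $\tau\le t\le T-1$. For $\tau\le t\le T-2$, write $\kappa_t=\kappa(A_{t+1})$ and

$$f_t=\frac{p\,b^2A_{t+1}}{(1+A_{t+1})(1-\kappa_t)}=\frac{b^2(A_{t+1}-A_t)}{(1+A_{t+1})(1-\kappa_t)^2}.$$

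The same comparison with an integral gives

$$b^2+aD^2+\sum_{t=\tau}^{T-2}f_t\le b^2\mathcal E.\tag{8}$$

*Step 2: the auxiliary process.* Let $\widetilde W_0=w_0$ and

$$\widetilde W_{t+1}=\Pi_{\mathcal K}\big[\widetilde W_t+U_t\big(-\gamma\,\hat g'(\widetilde W_t,U_t)+sG_t+h_t\big)+Z_t\big].$$

This is the run on $\mathcal D'$ with its $K$ noise coordinates shifted by $h_t$. To specify the shifts, define the $\mathcal F_t$-measurable vectors

$$y_t=W_t-\widetilde W_t,\qquad b_t=\gamma(\nabla L'-\nabla L)(\widetilde W_t),\qquad q_t=y_t-\gamma\nabla L(W_t)+\gamma\nabla L'(\widetilde W_t).$$

Then $\|b_t\|\le b$. By (3), $q_t=(I-\gamma\mathbf H_t)y_t+b_t$ for some symmetric $\mathbf H_t$ with $mI\preceq\mathbf H_t\preceq MI$.

Set $h_t=0$ for $t<\tau$. For $t\ge\tau$, set $h_t=h_t^0+h_t^\xi$, where

$$h_t^\xi=\gamma\big(\zeta'(\widetilde W_t,U_t)-\zeta(W_t,U_t)\big),\qquad h_t^0=\frac{A_{t+1}}{1+A_{t+1}}U_t^\top q_t\qquad(t\le T-2),$$

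$$h_{T-1}^\xi=\gamma(\zeta'-\zeta)(\widetilde W_{T-1},U_{T-1}),\qquad h_{T-1}^0=U_{T-1}^\top b_{T-1}.$$

Each $h_t$ is determined by $\mathcal F_t$ and $U_t$. By (2), $\|h_t^\xi\|\le\gamma\sqrt KM\xi$.

The last shift equals $\gamma(\hat g'-\hat g)(\widetilde W_{T-1},U_{T-1})$. Hence $\widetilde W_T$ is obtained from $\widetilde W_{T-1}$ by an ordinary step on $\mathcal D$.

For $\tau\le t\le T-2$, the term $h_t^\xi$ cancels the finite-difference errors. The difference of the two processes before projection is therefore $(I-P_t)y_t+P_tq_t/(1+A_{t+1})$. These two vectors are orthogonal and $\Pi_{\mathcal K}$ is nonexpansive, so

$$\|y_{t+1}\|^2\le\|y_t\|^2-\|P_ty_t\|^2+\frac{\|P_tq_t\|^2}{(1+A_{t+1})^2}.\tag{9}$$

*Step 3: one potential for gap and cost.* For $\tau\le t\le T-1$, let

$$\Phi_t=b^2+A_t\|y_t\|^2+\sum_{j=\tau}^{t-1}\|h_j^0\|^2+\sum_{j=t}^{T-2}f_j.$$

If $\tau=0$, then $y_\tau=0$. Otherwise $A_\tau=a$ and $\|y_\tau\|\le D$. In both cases (8) gives $\Phi_\tau\le b^2\mathcal E$.

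Fix $\tau\le t\le T-2$. Abbreviate $A=A_{t+1}$ and put $r_t=q_t/\sqrt{1+A}$. By (9) and the definition of $h_t^0$,

$$A\|y_{t+1}\|^2+\|h_t^0\|^2\le A\big(\|y_t\|^2-\|P_ty_t\|^2+\|P_tr_t\|^2\big).$$

We have $r_t=\mathbf Sy_t+u$ with $\mathbf S=(I-\gamma\mathbf H_t)/\sqrt{1+A}$ and $\|u\|^2\le b^2/(1+A)$. By the definition of $\kappa$, the spectrum of $\mathbf S$ lies in $[\vartheta-\kappa_t,\kappa_t]$. Let $\Xi_t$ be the variable of Lemma 3.6 for $(P_t,r_t,y_t)$. Lemma 3.5 gives

$$\begin{aligned}A\|y_{t+1}\|^2+\|h_t^0\|^2&\le A\Xi_t+A(1-p)\|y_t\|^2+Ap\big(\|r_t\|^2+\omega\|r_t-y_t\|^2\big)\\&\le A\Xi_t+A\big(1-p(1-\kappa_t)\big)\|y_t\|^2+f_t\\&=A\Xi_t+A_t\|y_t\|^2+f_t.\end{aligned}$$

That is,

$$\Phi_{t+1}\le\Phi_t+A\,\Xi_t.\tag{10}$$

Since $P_t$ is independent of $\mathcal F_t$, we have $\mathbb E[\Xi_t\mid\mathcal F_t]\le0$. Therefore $\mathbb E\Phi_{T-1}\le b^2\mathcal E$. As $A_{T-1}\ge\bar a$,

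$$\mathbb E\|y_{T-1}\|^2\le b^2\mathcal E/\bar a.\tag{11}$$

*Step 4: a high moment of the potential.* We claim that $A\max(\|r_t\|^2,\|y_t\|^2)\le2\Phi_t$. For $y_t$, this follows from $A\le2A_t$. For $r_t$, note that $\|\mathbf S\|\le\kappa_t$ and $A\kappa_t^2\le A(1-p(1-\kappa_t))=A_t$. Hence

$$A\|r_t\|^2\le\big(\sqrt{A_t}\,\|y_t\|+b\big)^2\le2\Phi_t.$$

Let $k=\vartheta d/16$. By the claim, Lemma 3.6(ii) applies conditionally on $\mathcal F_t$ with $\nu=kA/\Phi_t$. Using (10) and $z\le e^{z-1}$,

$$\mathbb E[\Phi_{t+1}^k\mid\mathcal F_t]\le\Phi_t^k\ \mathbb E[e^{\nu\Xi_t}\mid\mathcal F_t]\le\Phi_t^k.$$

By Markov's inequality, $\Phi_{T-1}\le\delta_0^{-1/k}b^2\mathcal E$ with probability at least $1-\delta_0$.

Since $\|h_{T-1}^0\|\le b$, we have $\sum_{t=\tau}^{T-1}\|h_t^0\|^2\le\Phi_{T-1}$. By (7), at most $N$ shifts are nonzero. The triangle inequality now shows that, with probability at least $1-\delta_0$,

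$$\frac1s\Big(\sum_t\|h_t\|^2\Big)^{1/2}\le\delta_0^{-1/(2k)}\frac bs\sqrt{\mathcal E}+\frac{\gamma\sqrt KM\xi\sqrt N}s=\mu.\tag{12}$$

*Step 5: conclusion.* Let $\Omega=(w_0,(U_t,Z_t)_{t<T})$. The same measurable map sends $(\Omega,G)$ to $W_T'$ and $(\Omega,G+h/s)$ to $\widetilde W_T$. By Lemma 2.3 and (12), for every measurable $S$,

$$\mathbb P(\widetilde W_T\in S)\le e^\varepsilon\,\mathbb P(W_T'\in S)+\delta_\mu(\varepsilon)+\delta_0.$$

Given $\mathcal F_{T-1}$, the laws of $W_T$ and $\widetilde W_T$ are $Q(W_{T-1},\cdot)$ and $Q(\widetilde W_{T-1},\cdot)$, both for the dataset $\mathcal D$. Lemma 3.7, Jensen's inequality and (11) give

$$\mathbb P(W_T\in S)-\mathbb P(\widetilde W_T\in S)\le2\sqrt{\Gamma/s}\,\big(\mathbb E\|y_{T-1}\|^2\big)^{1/4}\le\delta_f-\delta_0.$$

Adding the last two inequalities proves the claim for the ordered pair $(\mathcal D,\mathcal D')$, which was arbitrary. ∎

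**Further Remarks.** First, secrecy of the directions is used only in the final step. The same proof gives the same guarantee for the release $(w_T,U_0,\dots,U_{T-2})$.

Second, the leading terms (6) do not depend on $K$ when $\eta$ is fixed. More directions help in two ways: they permit a larger step size $\eta\le K/M$, and they reduce the contribution of $\Lambda$.

Third, consider full-gradient noisy descent with per-step sensitivity $b$ and noise $\mathcal N(0,s^2I_d)$. For large $T$, Bok et al. (2024) bound $\mu^2s^2/b^2$ by $\frac{1+c}{1-c}=\frac2{\gamma m}-1$ in the strongly convex case, and by $3D/b+\lceil D/b\rceil$ in the convex case. Both values are within $1$ of our $H$. Informally, a zeroth-order step makes a fraction $K/d$ of the progress of a full step at a fraction $K/d$ of its privacy cost, and the two factors cancel.

## 4 Related Works

**Hidden-state analysis of first-order methods.** Feldman et al. (2018) introduced PABI. Convergent bounds were proved for strongly convex losses by Chourasia et al. (2021) and Ye & Shokri (2022), for convex losses by Altschuler & Talwar (2022), and without convexity by Chien & Li (2025). Our auxiliary process is a subspace version of the shifted interpolation of Bok et al. (2024), which is related to coupling by change of measure (Arnaudon et al., 2006). Our lower bounds adapt two first-order examples: the quadratic loss, and the biased random walk of Altschuler & Talwar (2022). These works use noise of full rank. Dolgova & Stich (2026) add noise to fixed orthogonal blocks in turn, for certified unlearning.

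**Differentially private zeroth-order optimization.** Zhang et al. (2024) and Tang et al. (2024) analyze directional noise by composition. Gupta et al. (2025) show that zeroth-order projected gradient descent is not private without added noise. The closest work is Chien et al. (2026). From it we take the mechanism (4), the use of orthonormal frames, and the orthogonal splitting behind (9). We also follow its plan of comparing an auxiliary process with one run in total variation and with the other by Gaussian composition. The new ingredients here are the closing of the gap by shifts within the sampled subspaces, the potential $\Phi_t$, and the use of the hidden final frame.

**Random-direction iterations.** For large weights, (9) approaches the error recursion of the randomized Kaczmarz method (Strohmer & Vershynin, 2009). Bou-Rabee et al. (2024) use the same contraction to couple hit-and-run chains. Lemma 3.7 is modeled on the overlap bound for hit-and-run of Lovász (1999), with a drift that depends on the directions.

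## A Conclusion and Future Work

Directional noise alone gives a convergent last-iterate guarantee, with any number of directions. For convex and strongly convex losses, the worst-case leading term is the same as for full-gradient descent.

**Limitations and future directions.** We do not know whether the additive term $\Lambda$ is necessary, and we have not optimized its constant. It dominates when $H$ is small, and our upper and lower bounds then differ by a logarithmic factor. The convex lower bound uses a segment and is sharp only for $\varepsilon\gg\log(1/\delta)$, so better bounds may hold for small $\varepsilon$ or for particular domains. We claim no optimality for non-convex losses, where our bound does not vanish as $n\to\infty$. Like the main theorem of Chien et al. (2026), ours concerns full batches and a clipping level equal to the Lipschitz bound. We have not treated minibatches or active clipping.

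## B Proof of Lemma 2.3

Replace $h_t$ by $0$ whenever $\sum_{j\le t}\|h_j\|^2>\mu^2$. This preserves the measurability condition and changes $h$ only on the event in the last term of the lemma. So we may assume that $\sum_t\|h_t\|^2\le\mu^2$ always. After appending one more Gaussian vector and shift, which $S$ ignores, we may assume equality.

Let $X=\sum_t\langle h_t,G_t\rangle$. Successive conditioning gives $\mathbb E[e^{\lambda X-\lambda^2\mu^2/2}\mid\Omega]=1$ for all real $\lambda$. Hence $X\sim\mathcal N(0,\mu^2)$.

Define $\mathrm d\widetilde{\mathbb P}=e^{-X-\mu^2/2}\,\mathrm d\mathbb P$. Under $\widetilde{\mathbb P}$, the law of $\Omega$ is unchanged, and $G_t+h_t$ is standard normal given $(\Omega,G_0,\dots,G_{t-1})$. So the event $F=\{(\Omega,G+h)\in S\}$ satisfies $\widetilde{\mathbb P}(F)=\mathbb P((\Omega,G)\in S)$. Finally,

$$\mathbb P(F)-e^\varepsilon\widetilde{\mathbb P}(F)\le\mathbb E\big(1-e^{\varepsilon-X-\mu^2/2}\big)_+=\delta_\mu(\varepsilon).\qquad∎$$

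## C Proof of Theorem 3.1

The run $W$ on $\mathcal D$ equals the run on $\mathcal D'$ with $sG_t$ shifted by $h_t=\gamma(\hat g'-\hat g)(W_t,U_t)$. Let $b_t=\gamma(\nabla L'-\nabla L)(W_t)$. Applying (2) to the two differing records gives $\|h_t-U_t^\top b_t\|\le\gamma\sqrt KM\xi/n$.

Put $X=\frac d{b^2}\sum_t\|P_tb_t\|^2$. Lemma 3.6(i) and successive conditioning give $\mathbb Ee^{\lambda X}\le(1-2\lambda)^{-KT/2}$ for $0\le\lambda<1/2$. The Chernoff bound for this chi-square generating function (Laurent & Massart, 2000) is

$$\mathbb P\big(X>KT+2\sqrt{KTz}+2z\big)\le e^{-z}.$$

So $\sqrt X\le\sqrt{KT}+\sqrt{2\log(1/\delta)}$ with probability at least $1-\delta$. On this event, the triangle inequality gives $\sum_t\|h_t/s\|^2\le\mu^2$. Lemma 2.3 finishes the proof. ∎

## D Proof of Corollary 3.3

Let $B=4\Gamma(1+b/s)(H+2)/\delta$, so that $\Lambda=28\log B$. We have $H\ge2$, $\Gamma\ge3$ and $B\ge12(H+2)$. Apply Theorem 3.2 with $\vartheta=1/2$, $\delta_0=\delta/2$, $\bar a=B^5$, and

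$$a=\frac{b^2}{D^2}\quad(m>0),\qquad a=\Big(c+\frac bD\Big)^2-1\quad(m\le0).$$

Since $\gamma M\le1$, we have $0\le c\le2$ and $\kappa(A)=\max(c/\sqrt{1+A},1/2)$. Thus $0<a\le8<\bar a$ and $\kappa(a)<1$, as required.

*The quantity $\mathcal E$.* Let $\mathcal I$ be the integral in $\mathcal E$. Substitute $z=\sqrt{1+A}$, with endpoints $z_0>c$ and $z_1\le\sqrt{3B^5}$. Then

$$\mathcal I=\int_{z_0}^{z_1}\max\Big(\frac{2z}{(z-c)^2},\frac8z\Big)\mathrm dz\le\int_{z_0}^{z_1}\Big(\frac{2c}{(z-c)^2}+\frac8{z-c}\Big)\mathrm dz\le\frac{2c}{z_0-c}+8\log\frac{z_1}{z_0-c}.$$

If $m>0$, then $z_0-c\ge\gamma m$ and $aD^2/b^2=1$. If $m\le0$, then $z_0-c=b/D$ and $aD^2/b^2=(c^2-1)D^2/b^2+2cD/b+1$. In both cases,

$$\frac{aD^2}{b^2}+\frac{2c}{z_0-c}\le H+1,\qquad\frac1{z_0-c}\le\frac H2\le\frac B{24}.$$

Therefore $\mathcal E\le H+2+4\log(3B^5)+8\log(B/24)\le H+\Lambda$.

*The failure probability.* We have $\mathcal E\le29B\le\Gamma^2(H+2)^4B$. It follows that $B^5\ge256\,\Gamma^2(b/s)^2\mathcal E/\delta^4$, and so $\delta_f\le\delta$.

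*The quantity $N$.* Wherever $1-\kappa(A)\le A/(1+A)$, the integrand of $N$ is at most that of $\mathcal I$. For $m\le0$ this holds for all $A$, because $\kappa(A)\ge(1+A)^{-1/2}\ge(1+A)^{-1}$. For $m>0$ it holds for $A\ge1$, because $\kappa\ge1/2$. On the remaining interval $[a,1]$ we have $1-\kappa\ge\gamma m/2=1/H$, so that interval contributes at most $2H\log(D/b)$. In both cases, $N\le\chi\frac dK(H+\Lambda)$.

Inserting these bounds and $b/s=2\Delta_0/(n\sigma\sqrt{\beta K})$ into Theorem 3.2 gives (5). ∎

## E Proof of Theorem 3.4

Let $e_1$ be the first coordinate vector. Central differences are exact for the losses below, so $\zeta=0$.

**Part (a).** Take $\ell(w;x)=\frac m2\|w\|^2-x\langle w,e_1\rangle$ with $|x|\le\Delta_0$. Let

$$\mathcal D=(-\Delta_0,\Delta_0,0,\dots,0),\qquad\mathcal D'=(\Delta_0,\Delta_0,0,\dots,0).$$

The two minimizers are $0$ and $\theta=\frac b{1-c}e_1$, and $\|\theta\|=\mu_*\sqrt v$. Let $w_0$ be the projection onto $\mathcal K$ of $Y_0\sim\mathcal N(0,vI)$.

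First omit all projections and start from $Y_0$. With $w^*$ the relevant minimizer, the iteration is

$$Y_{t+1}-w^*=\big(I-(1-c)P_t\big)(Y_t-w^*)+sU_tG_t.$$

Given the frames, $Y_t$ is Gaussian. Its covariance is always $vI$, because

$$v\big(I-(1-c)P_t\big)^2+s^2P_t=v(I-P_t)+(c^2v+s^2)P_t=vI.$$

Its mean is $0$ on $\mathcal D$. On $\mathcal D'$ the mean is $\theta-\theta_t$, where $\theta_0=\theta$ and $\theta_{t+1}=(I-(1-c)P_t)\theta_t$. We have $\|\theta_t\|\le\|\theta\|$ and $\mathbb E\|\theta_T\|^2=(1-p(1-c^2))^T\|\theta\|^2$. By the condition on $T$, the law of $Y_T$ on $\mathcal D'$ is within $\mathbb E\|\theta_T\|/(2\sqrt v)\le\delta_0/2$ of $\mathcal N(\theta,vI)$ in total variation.

All conditional means have norm at most $2\mu_*\sqrt v$. By Gaussian concentration and the condition on $R$, each unprojected run stays in $\mathcal B_R$ at times $0,\dots,T$ with probability at least $1-\delta_0/2$. On that event it coincides with the projected run.

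The two output laws are therefore within $\delta_0$ of $\mathcal N(0,vI)$ and $\mathcal N(\theta,vI)$. For this Gaussian pair, a half-space attains $\delta_{\mu_*}(\varepsilon)$ in Definition 2.1. Testing the true outputs on the same half-space proves (a).

**Part (b).** We may assume $\rho>4$. Put $\lambda=\rho^{-1/2}$ and $b=2\gamma\Delta/n$. Let $s_0^2=\eta^2\sigma^2/K$ and $\bar s^2=s_0^2+2b^2/d$, so that $\rho=2bD/\bar s^2$.

Choose coordinates with $\mathcal K=[0,D]e_1$. Take $w_0=De_1$ and $\ell(w;x)=-x\langle w,e_1\rangle$ with $|x|\le\Delta$. Let

$$\mathcal D=(-\Delta,(1-2\lambda)\Delta,0,\dots,0),\qquad\mathcal D'=(\Delta,(1-2\lambda)\Delta,0,\dots,0).$$

The coordinate $X_t=\langle w_t,e_1\rangle$ satisfies $X_{t+1}=\Pi_{[0,D]}(X_t+I_t)$. The increments are i.i.d. with

$$I_t\overset d=\nu B+s_0\sqrt{\beta B+(1-\beta)p}\;g,$$

where $B=\|Pe_1\|^2$ and $g\sim\mathcal N(0,1)$ are independent. The drift is $\nu=-\lambda b$ on $\mathcal D$ and $\nu=(1-\lambda)b$ on $\mathcal D'$.

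Let $\theta=2\nu/\bar s^2$ and $z=\theta\nu-\theta^2s_0^2\beta/2$. Then $0\le z\le\theta\nu$. Lemma 3.6(i) gives $\log\mathbb Ee^{-zB}\le-\frac K2\log(1+2z/d)\le-pz+pz^2/d$. Hence

$$\log\mathbb Ee^{-\theta I_t}\le p\Big(-\theta\nu+\frac{\theta^2s_0^2}2+\frac{\theta^2b^2}d\Big)=0.$$

Write $\Sigma_j=\sum_{t=T-j}^{T-1}I_t$. Then $(e^{-\theta\Sigma_j})_{0\le j\le T}$ is a nonnegative supermartingale started at $1$. We apply its maximal inequality, as in Kingman (1964).

On $\mathcal D'$, iterating $D-X_{t+1}\le(D-X_t-I_t)_+$ gives $D-X_T\le\max_j(-\Sigma_j)$. So

$$\mathbb P_{\mathcal D'}(X_T\le\lambda D)\le e^{-(1-\lambda)^2\rho}=e^{-(\sqrt\rho-1)^2}.$$

On $\mathcal D$, iterating $X_{t+1}\le(X_t+I_t)_+$ gives $X_T\le\max(\max_j\Sigma_j,\ D+\Sigma_T)$. The first term exceeds $\lambda D$ with probability at most $e^{-\lambda^2\rho}=e^{-1}$. The second tends to $-\infty$ by the law of large numbers. So for large $T$,

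$$\mathbb P_{\mathcal D}(X_T\le\lambda D)\ge0.62>\tfrac14+e^{-1}.$$

The DP inequality with $\delta\le1/4$ now forces $\varepsilon\ge(\sqrt\rho-1)^2-1=\rho-2\sqrt\rho$. ∎

## F Proof of Lemma 3.5

Let $z=\vartheta/2$, so that $\omega=z/(1-z)$. Completing the square,

$$\|r\|^2+\omega\|r-y\|^2=\frac{\|r-zy\|^2}{1-z}+z\|y\|^2.$$

The hypothesis on the spectrum says that $\|\mathbf S-zI\|\le\kappa-z$. By Cauchy–Schwarz with weights $\kappa-z$ and $1-\kappa$,

$$\|r-zy\|^2\le\big((\kappa-z)\|y\|+\|u\|\big)^2\le(1-z)\Big((\kappa-z)\|y\|^2+\frac{\|u\|^2}{1-\kappa}\Big).$$

Substituting this into the identity proves the lemma. ∎

## G Proof of Lemma 3.6

(i) Realize $P$ as the projection onto the column space of a $d\times K$ standard Gaussian matrix $\mathbf G$. By rotation invariance, $\mathbb E[\mathbf G\mathbf G^\top\mid P]$ is a constant multiple of $P$. Taking traces shows that it equals $dP$. Jensen's inequality gives

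$$\mathbb Ee^{\operatorname{tr}(P\mathbf B)}\le\mathbb Ee^{\operatorname{tr}(\mathbf G^\top\mathbf B\mathbf G)/d}=\det(I-2\mathbf B/d)^{-K/2}.$$

(ii) Since $\mathbb EP=pI$, we have $\mathbb E\Xi=-p\omega\|r-y\|^2\le0$. Now let $\mathbf B=\nu(rr^\top-yy^\top)$. The eigenvalues of $2\mathbf B/d$ are at most $2\nu\|r\|^2/d\le\vartheta/4$. The matrix $\mathbf B$ is the symmetric part of $\nu(r-y)(r+y)^\top$, so

$$\|\mathbf B\|_F^2\le\nu^2\|r-y\|^2\|r+y\|^2\le\frac{\vartheta d}2\,\nu\|r-y\|^2.$$

For every real $z\le\vartheta/4$, we have $-\log(1-z)\le z+\frac{z^2}{2(1-\vartheta/4)}$. Applying this to the eigenvalues in (i),

$$\log\mathbb Ee^{\operatorname{tr}(P\mathbf B)}\le p\operatorname{tr}\mathbf B+\frac{p\,\|\mathbf B\|_F^2}{d(1-\vartheta/4)}\le\nu p\Big(\|r\|^2-\|y\|^2+\frac{\vartheta}{2-\vartheta/2}\|r-y\|^2\Big).$$

The claim follows because $\operatorname{tr}(P\mathbf B)=\nu(\|Pr\|^2-\|Py\|^2)$ and $\vartheta/(2-\vartheta/2)\le\omega$. ∎

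## H Proof of Lemma 3.7

Let $y=w-\tilde w$ and $\theta=\sqrt{\Gamma\|y\|/s}$. We may assume $0<\theta\le1/2$. Put $a_w(U)=-\gamma\hat g(w,U)$ and $V_w=U(a_w(U)+sG)$. Adding the independent noise $Z$ and projecting cannot increase total variation. So it suffices to compare $w+V_w$ with $\tilde w+V_{\tilde w}$.

*A density for $V_w$.* Let $\psi$ be uniform on $\mathbb S^{K-1}$ and independent of $U$, where $\mathbb S^0=\{\pm1\}$ carries counting measure. Then $U\psi$ is uniform on $\mathbb S^{d-1}$. For $v\ne0$, let $\pi_v$ be the conditional law of $(U,\psi)$ given $U\psi=v/\|v\|$. Explicitly, $\psi$ is uniform, and $U$ is uniform among the frames that satisfy this constraint. For any rotation $O$, the map $(U,\psi)\mapsto(OU,\psi)$ carries $\pi_v$ to $\pi_{Ov}$.

Let $\varphi$ be the density of $sG$. Polar coordinates in $\mathbb R^K$, and then in $\mathbb R^d$, show that $V_w$ has density

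$$f_w(v)=C\,\|v\|^{K-d}\int\varphi\big(\|v\|\psi-a_w(U)\big)\,\pi_v(\mathrm dU,\mathrm d\psi),\qquad C=\frac{|\mathbb S^{K-1}|}{|\mathbb S^{d-1}|}.\tag{13}$$

The same change of variables shows that $z=\|v\|\psi-a_w(U)$ has the law of $sG$ under the probability measure $C\|v\|^{K-d}\varphi(z)\,\pi_v(\mathrm dU,\mathrm d\psi)\,\mathrm dv$. The distance we must bound is $\int(f_w(v)-f_{\tilde w}(v+y))_+\,\mathrm dv$.

*Short increments.* The norm $\|V_w\|$ is at least the absolute value of the first coordinate of $a_w(U)+sG$. Given $U$, that coordinate has density at most $1/(s\sqrt{2\pi})$. So the region $\|v\|<\theta s$ contributes at most $\theta$.

*Long increments.* Let $\|v\|\ge\theta s$ and $\tilde v=v+y$. Then $\|y\|/\|v\|\le\theta/\Gamma<1$, and so

$$\|\tilde v\|^{K-d}\ge e^{-d\theta/\Gamma}\|v\|^{K-d}.$$

Let $O$ be the planar rotation taking $v/\|v\|$ to $\tilde v/\|\tilde v\|$. Its distance from the identity in operator norm equals the distance between these unit vectors, which is at most $2\|y\|/\|v\|\le2\theta/\Gamma$. By (13) and the equivariance of $\pi_v$,

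$$f_{\tilde w}(\tilde v)=C\|\tilde v\|^{K-d}\int\varphi(\tilde z)\,\pi_v(\mathrm dU,\mathrm d\psi),\qquad\tilde z=\|\tilde v\|\psi-a_{\tilde w}(OU).$$

Each coordinate $\hat g(w,U)_k$ is $M$-Lipschitz in $w$, by its expression as an average of directional derivatives. It is $\Delta$-Lipschitz in $u_k$, by its expression as a difference quotient. Using $\|y\|\le s\theta/\Gamma$ and $\gamma\sqrt K=s/(\sigma\sqrt\beta)$, we get

$$\|\tilde z-z\|\le(1+\gamma\sqrt KM)\|y\|+\frac{2\theta}\Gamma\gamma\sqrt K\Delta\le s\lambda,\qquad\lambda:=\frac\theta\Gamma\Big(1+\gamma\sqrt KM+\frac{2\Delta}{\sigma\sqrt\beta}\Big)\le1.$$

Hence $\varphi(\tilde z)\ge\varphi(z)\exp(-\lambda\|z\|/s-\lambda^2/2)$. Since $1-e^{-x}\le x$,

$$f_w(v)-f_{\tilde w}(\tilde v)\le C\|v\|^{K-d}\int\varphi(z)\Big(\frac{d\,\theta}\Gamma+\frac{\lambda\|z\|}s+\frac{\lambda^2}2\Big)\pi_v(\mathrm dU,\mathrm d\psi).$$

The right side is nonnegative. As $\mathbb E\|G\|\le\sqrt K$, its integral over $v$ is at most

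$$\frac{d\,\theta}\Gamma+\frac32\sqrt K\lambda=\frac\theta\Gamma\Big(d+\frac32\sqrt K+\frac32K\gamma M+\frac{3\sqrt K\Delta}{\sigma\sqrt\beta}\Big)\le\theta.$$

The two regions together contribute at most $2\theta$. ∎

## I Comparison with the Hybrid-Noise Bound

We justify the middle column of Table 1. Take $\Delta_0=\Delta$, $D=2R$ and $d\ge2K$. In our notation, the Rényi cost in Theorem 3.2 of Chien et al. (2026) is

$$\rho_\alpha=\frac\alpha2\cdot\frac{4\Delta^2}{n^2\sigma^2K}\,\widehat H,\qquad\widehat H=\sum_{t=\tau}^{T-1}\Big(\frac{Kb^2}{\beta_t}+\frac{a_t^2}{p(1-\beta_t)}\Big)\frac1{b^2}.$$

Optimizing over $\alpha$ gives the guarantee (1) with $\mu^2=4\Delta^2\widehat H/(n^2\sigma^2K)$. The feasibility conditions, as used in their proof, imply

$$\bar c_1z_t\le z_{t+1}+a_t,\qquad a_t\ge0,\qquad z_T=0,\qquad z_\tau\ge\min\big(D,\ n\sqrt K\,b\,\tau\big),$$

where $\bar c_1^2=1+p\big(c^2-1+\vartheta(1+c^2)\big)$ and $\vartheta$ is their concentration parameter. Their failure probability is at least $2e^{-\vartheta^2K/2}$, so a nontrivial guarantee needs $\vartheta\ge K^{-1/2}$.

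Unrolling the recursion gives $z_\tau\le\sum_{j=1}^{T-\tau}\bar c_1^{-j}a_{\tau+j-1}$. Also, the inequality $x^2/\beta+y^2/(1-\beta)\ge(x+y)^2$ gives

$$\widehat H\ge K(T-\tau)+\frac{2\sqrt d}b\sum_ta_t+\frac1{pb^2}\sum_ta_t^2.$$

*Case $c\ge1$.* Here $\bar c_1>1$, so $\sum_ta_t\ge z_\tau$. By Cauchy–Schwarz, $\sum_ta_t^2\ge(\bar c_1^2-1)z_\tau^2$. Therefore

$$\widehat H\ge K(T-\tau)+\frac{2\sqrt d\,z_\tau}b+\Big(c^2-1+\frac2{\sqrt K}\Big)\frac{z_\tau^2}{b^2}.$$

*Case $c<1$.* Put $x=p(1-c^2)\le1/2$, so that $\bar c_1^2\ge1-x\ge4^{-x}$. If $(T-\tau)x>1$, then $\widehat H\ge K/x\ge d/(2\gamma m)$. Otherwise $\bar c_1^{-j}\le2$ for all $j\le T-\tau$. Then $\sum_ta_t\ge z_\tau/2$, and $\widehat H\ge K(T-\tau)+\sqrt d\,z_\tau/b$.

If $z_\tau\ge D$, these bounds give the entries of Table 1. If $z_\tau<D$, then $\sqrt d\,z_\tau/b\ge K\tau$. So for every $T$ and every feasible tuning, $\widehat H$ is at least the smaller of $KT$ and the entry in the table.
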